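\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Qqs}{\mathcal Q_{\rm qs}}
\newcommand{\Qd}{\mathcal Q_{\rm diss}}
\newcommand{\Qhk}{\mathcal Q_{\rm hk}}
\newcommand{\Wo}{\mathcal W_{\rm out}}
\newcommand{\lhk}{\ell_{\rm hk}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Convexity bounds on the efficiency of energy harvesting from anisotropic fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study overdamped Brownian systems whose degrees of freedom (DoF) are permanently coupled to heat baths at different temperatures. Such a system can deliver work when its potential is varied periodically, but it also leaks heat between the baths. Earlier geometric bounds compare the work with the cost of driving at finite speed, and leave open how small the leak can be made. Here we bound the work by the leak, for any number of DoF, any period, and potentials that need not be quadratic. The states are assumed to satisfy smoothness and tail conditions. If they are log-concave, the housekeeping dissipation over a cycle is at least eight times the work output. Between temperatures $T_h>T_c$, the thermal efficiency is then at most $\eta_C/[1+(4+2\sqrt6)T_c/T_h]$, about one tenth of the Carnot value $\eta_C$ when the temperatures are close. Without log-concavity, a bound of the same form holds whenever a barrier index $\kappa$ of the states is finite. For large $\kappa$, the best efficiency falls short of $\eta_C$ by a fraction between $\frac45(T_c/T_h)e^{-\kappa}$ and $3\kappa e^{-\kappa/2}$. For Gaussian states, the best efficiency tends to $0.0229\,\eta_C$ as $T_c/T_h\to1$, in every dimension $n\ge2$. The proof deforms the cycle by the heat flow, which decreases the housekeeping dissipation of log-concave states.
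\end{abstract}

\maketitle

\section{Introduction}

The Brownian gyrator \cite{filliger} has two coupled degrees of freedom (DoF), each in contact with its own heat bath. In stochastic thermodynamics \cite{sekimoto} it is a standard model for drawing work from anisotropic fluctuations. Movilla Miangolarra \emph{et al.} \cite{olga,geom} showed that, for a quadratic potential and states of constant entropy, the work over a cycle is a weighted area minus a multiple of a squared Wasserstein length. Ventura Siches \emph{et al.} \cite{refined} allowed the entropy to vary. Zhao and Xu \cite{zhao} have since proved the isoperimetric inequality conjectured in \cite{olga}. They also proved the one proposed in \cite{refined} under a lower bound on the entropy, without which it fails, and showed that anharmonic traps can produce work at arbitrarily short periods.

These inequalities compare the work with its own quasi-static limit. They do not count the heat that seeps from one bath to the other. This \emph{housekeeping} loss was studied in \cite{entropy}, and its effect on the engine was left for future work in \cite{refined}. It can dominate the balance: one cycle in \cite{zhao} delivers $3.4\%$ of its quasi-static work, but only $0.005\%$ of the heat drawn from the hot bath. A loss of the same kind underlies the criticism of Feynman's ratchet in \cite{parrondo}. For slow driving and a small temperature difference, Terr\'en Alonso \emph{et al.} \cite{terren} reduced the maximization of thermal efficiency to a second isoperimetric problem, in which length is weighted by the leak, and studied it for a qubit. We know of no bound for that problem that holds across potentials and dimensions. It has therefore been unclear whether better cycles, anharmonic potentials or many interacting DoF could bring the engine near the Carnot limit.

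We show that none of these suffices as long as the states remain log-concave. The reason is an isoperimetric inequality for the leak-weighted length, on the space of regular densities defined below (Theorem~\ref{th:main}). Its constant depends only on an index that measures the failure of log-concavity. It gives efficiency bounds strictly below Carnot's, with no slow-driving or linear-response approximation (Theorem~\ref{th:eff}). We then find the sharp constant for Gaussian states, and construct bistable cycles that approach the Carnot efficiency exponentially fast in the index (Theorem~\ref{th:arr}).

\section{Model}

We consider $n$ overdamped DoF,
\begin{equation}\label{eq:langevin}
dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2T}\,dB_t,
\end{equation}
where $T={\rm diag}(T_1,\dots,T_n)$ is constant and positive. The Boltzmann and friction constants are set to one. Unequal friction constants are removed by rescaling the coordinates, which preserves log-concavity. We write the state as $\rho=e^{-V}$ and work with the Fokker--Planck equation
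\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad u=T\nabla V-\nabla U .
\end{equation}

Let $p$ be a parameter that ranges over a compact box. A smooth function of $(p,x)$ is \emph{tempered} if it and each of its partial derivatives are bounded by polynomials in $|x|$, uniformly in $p$. A family of probability densities $e^{-V}$ is \emph{regular} if $V$ is tempered and
\begin{equation}\label{eq:confine}
x\cdot\nabla V\ge\alpha|x|^2-\beta
\end{equation}
for some $\alpha,\beta>0$. These constants enter none of our bounds. A \emph{regular path} is a regular family with $p=t\in[0,t_f]$, and a \emph{regular cycle} is one that extends smoothly and periodically in $t$. Potentials are assumed tempered, and are otherwise unconstrained. We denote by $\rho^s=e^{s\Delta}\rho$ the convolution of $\rho$ with the centered Gaussian of covariance $2sI$. The following technical facts are proved in the Appendix.

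\begin{lemma}\label{lem:reg}
(i) Let $\rho=e^{-V}$ be a regular family and let $f$ be tempered, with $\int f\rho\,dx=0$ for all $p$. Then $\Delta\phi-\nabla V\cdot\nabla\phi=f$ has a tempered solution, unique up to a function of $p$.

(ii) If $\rho(t)$ is a regular path and $s_1<\infty$, then $\rho^s(t)$ is a regular family on $[0,t_f]\times[0,s_1]$.
\end{lemma}

By \eqref{eq:confine}, regular densities have at most Gaussian tails. For tempered integrands we may thus differentiate under the integral sign and integrate by parts without boundary terms.

For vector fields $a,b$, set
\[
\ip ab=\int a\cdot b\,\rho\,dx,\qquad \norm a^2=\ip aa,\qquad \delta a=\rho^{-1}\nabla\cdot(\rho a)=\nabla\cdot a-a\cdot\nabla V .
\]
The same brackets are used for matrix fields, with the entrywise product. We call $a$ \emph{solenoidal} if $\delta a=0$. Solenoidal fields are orthogonal to gradients. By Lemma~\ref{lem:reg}, a regular path determines unique tempered fields $v$ and $w$ such that
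\begin{equation}\label{eq:vw}
v=\nabla\phi,\quad \delta v=\partial_tV,\qquad\qquad T\nabla V=\nabla\psi+w,\quad\delta w=0 .
\end{equation}
Equation \eqref{eq:FP} reads $\delta u=\partial_tV$. It holds exactly when $U=\psi-\phi$, up to a function of time, and then
\[
u=v+w .
\]
So, as in \cite{refined}, we may prescribe the path and recover the potential from it. For a cycle we take $U$ periodic.

The field $v$ moves the state, and $\norm v$ is its speed in the $2$-Wasserstein metric. The field $w$ depends on the state alone. It is the circulation that would persist if that state were held fixed by a potential. Orthogonal splittings of this kind go back to \cite{maes}; see \cite{entropy} for anisotropic temperatures. We define the quasi-static heat, the dissipation due to driving, and the housekeeping dissipation by
\begin{equation}\label{eq:Q}
\Qqs=\int_0^{t_f}\ip{T\nabla V}{v}\,dt,\qquad
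\Qd=\int_0^{t_f}\norm v^2dt,\qquad
\Qhk=\int_0^{t_f}\norm w^2dt .
\end{equation}
For centered Gaussian states the first two are those of \cite{refined}. The rate of heat uptake is $\int U\partial_t\rho\,dx=\ip{\nabla U}{v}=\ip{T\nabla V}{v}-\norm v^2$. Hence the work output over a cycle is
\begin{equation}\label{eq:W}
\Wo=-\int_0^{t_f}\!\!\int\rho\,\partial_tU\,dx\,dt=\Qqs-\Qd .
\end{equation}
Following the idea of \cite{terren}, we weight length by the leak:
\begin{equation}\label{eq:l}
\lhk=\int_0^{t_f}\norm w\,\norm v\,dt\le\sqrt{\Qd\Qhk}.
\end{equation}
Neither $\Qqs$ nor $\lhk$ depends on the speed at which the path is traversed.

Finally, let $k(s)\in[0,\infty]$ be the least nonnegative number such that $\nabla^2(-\log\rho^s)\succeq-k(s)I$ on $\mathbb R^n$. The \emph{barrier index} of $\rho$ is
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\int_0^\infty k(s)\,ds\in[0,\infty].
\end{equation}
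It is invariant under rigid motions and dilations. Convolution preserves log-concavity \cite{prekopa}, so $\kappa(\rho)=0$ whenever $V$ is convex. For two well-separated Gaussian peaks of equal weight and width, $\kappa$ is asymptotic to the height of the barrier in $V$ (Sec.~\ref{sec:bistable}). Integrals of this type control the Lipschitz constants of heat-flow transport maps \cite{kim,mikulincer}.

\section{Results and analysis}

At a uniform temperature, the quasi-static heat is the temperature times the change in the entropy $\mathcal S=\int V\rho\,dx$. In an anisotropic environment it depends on the path, and this is what makes an engine possible. Our main result limits that dependence. Let $\mathcal I(\rho)=\int\nabla V\nabla V'\rho\,dx$ be the Fisher information matrix, where $'$ denotes transposition, and define the state function
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\int_0^\infty\Tr\Big[T\Big(\frac{I}{1+2s}-\mathcal I(\rho^s)\Big)\Big]ds .
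\end{equation}
If $\Sigma$ is the covariance of $\rho$, then
\begin{equation}\label{eq:fisher}
(\Sigma+2sI)^{-1}\preceq\mathcal I(\rho^s)\preceq(2s)^{-1}I ,
\end{equation}
by the Cram\'er--Rao inequality and because convolution decreases Fisher information. So the integrand in \eqref{eq:Phi} is $O(s^{-2})$. For $T=T_0I$, de Bruijn's identity \cite{stam} gives $\Phi=T_0\mathcal S+{\rm const}$. Related matrix-valued entropies appear in \cite{shenfeld}.

\begin{theorem}\label{th:main}
Let $n$ be arbitrary and let $T$ be any constant symmetric matrix. If all states of a regular path have barrier index at most $\kappa<\infty$, then
\begin{equation}\label{eq:main}
\big|\Qqs-\Phi(\rho(t_f))+\Phi(\rho(0))\big|\le\sqrt{Z_\kappa}\;\lhk,\qquad Z_\kappa=\tfrac32e^{2\kappa}-1 .
\end{equation}
If the path is a cycle, then $\Qqs^2\le Z_\kappa\Qd\Qhk$ and $\Wo\le Z_\kappa\Qhk/4$. In particular, every regular cycle of log-concave states satisfies
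\begin{equation}\label{eq:eight}
\Qqs^2\le\tfrac12\,\Qd\,\Qhk,\qquad\qquad \Qhk\ge8\,\Wo .
\end{equation}
\end{theorem}

\subsection{Geometric analysis}

In \cite{olga,refined}, Stokes' theorem turns $\Qqs$ into an integral over a planar region. We use instead the surface $(t,s)\mapsto\rho^s(t)$ that the path sweeps out under the heat flow. Here $s$ is an auxiliary parameter, not a physical time.

For each $s$, define $V,v,w,\psi$ and the brackets from the path $t\mapsto\rho^s(t)$, with the same matrix $T$. By Lemma~\ref{lem:reg}, these fields are tempered in $(t,s,x)$ for bounded $s$. Let $H=\nabla^2V$. Write $\nabla a=(\partial_ja_i)_{ij}$ for the Jacobian of a vector field, and split $\nabla w=E+A$ into its symmetric and antisymmetric parts.

\begin{lemma}\label{lem:flow}
For all $t$ and all $s\ge0$,
\begin{align}
\partial_s\norm v^2&=-2\norm{\nabla v}^2,\label{eq:dv}\\
\partial_s\norm w^2&=-4\norm A^2-2\ip{Hw}w=-4\norm E^2-6\ip{Hw}w,\label{eq:dw}\\
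\partial_s\ip{T\nabla V}v&=2\ip E{\nabla v}+\partial_t\Tr[T\mathcal I(\rho^s)].\label{eq:dq}
\end{align}
\end{lemma}

Identity \eqref{eq:dv} is the known Eulerian form of Wasserstein contraction \cite{otto}. The argument rests on the other two. By \eqref{eq:dq}, the work density on the surface involves the circulation only through its strain $E$. By \eqref{eq:dw}, when $H\succeq0$ the same strain makes the circulation decay.

\begin{proof}
We drop the superscript $s$, so that $\partial_s\rho=\Delta\rho$.

\emph{Step 1: integration by parts.} Differentiating the definition of $\delta$ gives $\partial_j\delta a+(Ha)_j=\delta(\partial_ja)$. Multiply by $b_j\rho$, sum over $j$ and integrate, to obtain
\begin{equation}\label{eq:bochner}
\ip{\nabla\delta a+Ha}{b}=-\ip{(\nabla a)'}{\nabla b}.
\end{equation}
Take $a=w$. Since $\delta w=0$ and $\nabla v$ is symmetric,
\begin{equation}\label{eq:Hw}
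\ip{Hw}w=\norm A^2-\norm E^2,\qquad \ip{Hw}v=-\ip E{\nabla v}.
\end{equation}
Because $T$ is constant and symmetric,
\begin{equation}\label{eq:grad}
2HT\nabla V=\nabla(\nabla V\cdot T\nabla V).
\end{equation}
Now differentiate $\Tr[T\mathcal I]=\ip{T\nabla V}{\nabla V}$ in $t$. Use $\partial_tV=\delta v$, $\partial_t\rho=-\nabla\cdot(\rho v)$ and \eqref{eq:grad}, and then \eqref{eq:bochner} with $a=v$ and $b=T\nabla V$. This gives
\begin{equation}\label{eq:dtI}
\partial_t\Tr[T\mathcal I]=2\ip{\nabla\delta v+Hv}{T\nabla V}=-2\ip{\nabla v}{TH}.
\end{equation}

\emph{Step 2: differentiation in $s$.} Define
\[
\Box f=\rho^{-1}(\partial_s-\Delta)(\rho f)=\partial_sf-\Delta f+2\nabla V\cdot\nabla f,
\]
acting componentwise on vector fields. Then $\partial_s\int f\rho\,dx=\int(\Box f)\rho\,dx$. With $f=a\cdot b$ this becomes
\begin{equation}\label{eq:product}
\partial_s\ip ab=\ip{\Box a}b+\ip a{\Box b}-2\ip{\nabla a}{\nabla b}.
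\end{equation}
We need three properties of $\Box$.
\begin{itemize}
\item[(a)] $\Box(T\nabla V)=0$, because $\rho T\nabla V=-T\nabla\rho$ solves the heat equation.
\item[(b)] $\Box v$ is solenoidal, because $\nabla\cdot(\rho\Box v)=-(\partial_s-\Delta)\partial_t\rho=0$.
\item[(c)] For tempered $\chi$ we have $\Box\nabla\chi=\nabla\Box\chi-2H\nabla\chi$, and so $\ip{\Box\nabla\chi}w=-2\ip{H\nabla\chi}w$.
\end{itemize}

\emph{Step 3: the three identities.} By (b), $\ip{\Box v}v=0$, so \eqref{eq:product} gives \eqref{eq:dv}.

By (a), $\Box w=-\Box\nabla\psi$. Then (c) gives
\[
\ip{\Box w}w=2\ip{H\nabla\psi}w=2\ip{HT\nabla V}w-2\ip{Hw}w=-2\ip{Hw}w,
\]
where the last step uses that $HT\nabla V$ is a gradient, by \eqref{eq:grad}. Thus
\[
\partial_s\norm w^2=-2\norm E^2-2\norm A^2-4\ip{Hw}w .
\]
Eliminating $\norm E^2$ or $\norm A^2$ by means of \eqref{eq:Hw} gives the two forms of \eqref{eq:dw}.

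Finally, by (a) and \eqref{eq:product},
\[
\partial_s\ip{T\nabla V}v=\ip{T\nabla V}{\Box v}-2\ip{TH}{\nabla v}.
\]
By (b), (c) and \eqref{eq:Hw}, the first term equals $\ip w{\Box v}=-2\ip{Hv}w=2\ip E{\nabla v}$. The second term is \eqref{eq:dtI}. This proves \eqref{eq:dq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $t$, and let a subscript $0$ denote values at $s=0$. By \eqref{eq:dv},
\begin{equation}\label{eq:intv}
\norm v\le\norm v_0,\qquad\int_0^\infty\norm{\nabla v}^2ds\le\tfrac12\norm v_0^2 .
\end{equation}
Put $y(s)=\norm w^2$ and $K(s)=\int_0^sk$. By the definition of $k$, $\ip{Hw}w\ge-ky$ for almost every $s$. The first form of \eqref{eq:dw} gives $\partial_sy\le2ky$, so $y\le y_0e^{2K}$. The second form then gives
\[
4\norm E^2\le-\partial_sy+6k\,y_0e^{2K}.
\]
Integrating in $s$, and using $y\ge0$ and $K\le\kappa$, we find
\begin{equation}\label{eq:intE}
\int_0^\infty\norm E^2ds\le\tfrac14\,(3e^{2\kappa}-2)\,\norm w_0^2 .
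\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:intv} and \eqref{eq:intE} imply
\begin{equation}\label{eq:CS}
2\int_0^\infty|\ip E{\nabla v}|\,ds\le\sqrt{Z_\kappa}\,\norm w_0\norm v_0 .
\end{equation}

Now integrate \eqref{eq:dq} over $[0,t_f]\times[0,s_1]$. By \eqref{eq:fisher} and \eqref{eq:intv}, at $s=s_1$ we have $|\ip{T\nabla V}v|\le|T|\sqrt{n/(2s_1)}\,\norm v_0$, where $|T|$ is the operator norm. This tends to zero uniformly in $t$ as $s_1\to\infty$. In the limit,
\begin{equation}\label{eq:stokes}
\Qqs-\Phi(\rho(t_f))+\Phi(\rho(0))=-2\int_0^{t_f}\!\!\int_0^\infty\ip E{\nabla v}\,ds\,dt ,
\end{equation}
and \eqref{eq:CS} gives \eqref{eq:main}. On a cycle the terms in $\Phi$ cancel, and \eqref{eq:l} gives $\Qqs^2\le Z_\kappa\Qd\Qhk$. Then $\Wo\le\sqrt{Z_\kappa\Qd\Qhk}-\Qd\le Z_\kappa\Qhk/4$. Setting $\kappa=0$ gives \eqref{eq:eight}.
\end{proof}

\subsection{Thermal efficiency}

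From now on there are two baths. Thus $T=T_hP+T_c(I-P)$, where $P\ne0,I$ is the projection on the hot coordinates and $\Delta T=T_h-T_c>0$. Put $\tau=T_c/T_h$ and $\eta_C=1-\tau$. The heats drawn from the two baths are \cite{sekimoto}
\[
\mathcal Q_h=\int_0^{t_f}\ip{P\nabla U}u\,dt,\qquad\mathcal Q_c=\int_0^{t_f}\ip{(I-P)\nabla U}u\,dt .
\]
We use the thermal efficiency $\eta=\Wo/\mathcal Q_h$. Unlike the ratio $\Wo/\Qqs$ used in \cite{olga,refined}, it accounts for the leak.

\begin{theorem}\label{th:eff}
Let a regular cycle satisfy $|\Qqs|\le\sqrt{M^2-1}\,\lhk$ with $M>1$. By Theorem~\ref{th:main}, this holds with $M=\sqrt{3/2}\,e^\kappa$ if its states have barrier index at most $\kappa$.
\begin{itemize}
\item[(a)] If $\Wo>0$, then $\mathcal Q_h>0$ and $\displaystyle\eta\le\eta_C\,\frac{M-1}{M-1+2\tau}$.
\item[(b)] If $\mathcal Q_c>0$ (refrigeration), then $\Wo<0$ and $\displaystyle\frac{\mathcal Q_c}{|\Wo|}\le\frac{T_c}{\Delta T}\,\frac{M-1}{M+1}$.
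\item[(c)] If $\Qqs=\sqrt{M^2-1}\,\lhk>0$, then the supremum of $\eta$ over the work-producing time parametrizations of the cycle is at least $\eta_C(M-1)/(M+1)$.
\end{itemize}
\end{theorem}

For log-concave states, parts (a) and (b) read
\begin{equation}\label{eq:lc}
\eta\le\frac{\eta_C}{1+(4+2\sqrt6)\,T_c/T_h},\qquad\qquad
\frac{\mathcal Q_c}{|\Wo|}\le(5-2\sqrt6)\,\frac{T_c}{\Delta T},
\end{equation}
where $5-2\sqrt6\approx0.101$. The engine bound is about $0.18\,\eta_C$ at $T_h=2T_c$. It stays below $\eta_C$ at every finite temperature ratio, but tends to $\eta_C$ as $T_c/T_h\to0$. The refrigerator bound is the same fraction of the Carnot value at all temperatures.

The passage from an isoperimetric ratio to the factor $(M-1)/(M+1)$ appears, in linear response, in \cite{terren}. Inequality \eqref{eq:Qh} below was obtained for planar Gaussian states in \cite{zhao}. What Theorem~\ref{th:main} adds is the universal value of $M$.

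\begin{proof}
Let $\mathcal D_h=\int\norm{Pu}^2dt$ and $\mathcal D_c=\int\norm{(I-P)u}^2dt$. Since $v\perp w$, their sum is $\mathcal D=\Qd+\Qhk$. Let $\sigma=\int\ip{P\nabla V}u\,dt$. The quantity $\ip{\nabla V}u=d\mathcal S/dt$ integrates to zero over a cycle. Using $\nabla U=T\nabla V-u$ and \eqref{eq:vw}, we obtain
\begin{equation}\label{eq:balance}
\mathcal Q_h=T_h\sigma-\mathcal D_h,\qquad
\mathcal Q_c=-T_c\sigma-\mathcal D_c,\qquad
\Delta T\,\sigma=\Qqs+\Qhk=\Wo+\mathcal D .
\end{equation}
The hypothesis, \eqref{eq:l} and the arithmetic--geometric mean inequality give, for either choice of signs,
\begin{equation}\label{eq:amgm}
|\Qqs|\le\tfrac12(M\pm1)\Qd+\tfrac12(M\mp1)\Qhk .
\end{equation}
Therefore
\begin{equation}\label{eq:WD}
\Wo\le\tfrac12(M-1)\mathcal D,\qquad-\Delta T\,\sigma\le\tfrac12(M-1)\mathcal D .
\end{equation}

(a) By \eqref{eq:balance} and $\mathcal D_h\le\mathcal D$,
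\begin{equation}\label{eq:Qh}
\eta_C\,\mathcal Q_h\ge\Wo+\tau\mathcal D .
\end{equation}
Insert $\mathcal D\ge2\Wo/(M-1)$.

(b) If $\mathcal Q_c>0$, then $\sigma<0$ and $\mathcal Q_c\le T_c|\sigma|$. By \eqref{eq:WD},
\[
-\Wo=\mathcal D+\Delta T|\sigma|\ge\Delta T|\sigma|\,\frac{M+1}{M-1}.
\]

(c) Call the original time $p$, and let $v$ refer to that parametrization. Define a new time by
\[
\frac{dt}{dp}=\lambda\sqrt{\frac{\norm v^2+\epsilon}{\norm w^2+\epsilon}},\qquad\lambda=\sqrt{\frac{M+1}{M-1}} .
\]
For each $\epsilon>0$ the result is a regular cycle. As $\epsilon\to0$, dominated convergence gives $\Qd\to\lhk/\lambda$ and $\Qhk\to\lambda\lhk$. These limits give equality in \eqref{eq:amgm} with the upper signs, so $\Wo/\mathcal D\to(M-1)/2$. Since $\mathcal Q_h\le T_h\sigma$, we have $\eta\ge\eta_C\Wo/(\Wo+\mathcal D)$, and the claim follows.
\end{proof}

When the period is chosen to maximize power, as in \cite{refined}, one has $\Wo=\Qd=\Qqs/2$. For log-concave states, \eqref{eq:eight} then gives $\mathcal D\ge9\Wo$. By \eqref{eq:Qh}, the thermal efficiency at maximum power is at most $\eta_C/(1+9\tau)$.

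The hypothesis in \eqref{eq:lc} concerns the states. In the linear-response limit it can be placed on the potential instead. The proof is in the Appendix.

\begin{proposition}\label{pr:convex}
Let $U(p,x)$ be tempered and periodic in $p$, with $\nabla^2U\succeq\alpha I$ for some $\alpha>0$. Take $T_c=1$ and $T_h=1+\epsilon$, and consider the periodic regime of \eqref{eq:langevin} under the potential $U(\epsilon t,x)$. Then $\Wo/\eta_C$ has a limit as $\epsilon\to0$. If that limit is positive, then $\lim_{\epsilon\to0}\eta/\eta_C\le5-2\sqrt6$.
\end{proposition}

\subsection{Gaussian cycles}

For the states considered in \cite{olga,refined}, the function $\Phi$ yields the best constant. Let
\[
\zeta=\max_{r>0}\frac{r\coth r-1}{\sinh r}\approx0.3098,
\]
which is attained at $r_*\approx1.606$. Here and below, a closed curve with corners is made into a regular cycle by a parametrization that is flat at each corner.

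\begin{proposition}\label{pr:gauss}
Every regular cycle of centered Gaussian states satisfies $|\Qqs|\le\zeta\lhk$. In every dimension $n\ge2$ there is such a cycle with $\Qqs=\zeta\lhk>0$.
\end{proposition}

\begin{proof}
Here $\mathcal I(\rho^s)=(\Sigma+2sI)^{-1}$, so $\Phi=\frac12\Tr[T\log\Sigma]$. Fix $t$ and use an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Put $m_{ij}=(\lambda_i+\lambda_j)/2$ and $r_{ij}=\frac12\log(\lambda_i/\lambda_j)$.

We have $v=Gx$, where $G$ is symmetric and $\dot\Sigma_{ij}=2m_{ij}G_{ij}$. Also $w=\Omega\Sigma^{-1}x$ with $\Omega_{ij}=T_{ij}\tanh r_{ij}$. Indeed, this field is solenoidal because $\Omega$ is antisymmetric, and $(T-\Omega)\Sigma^{-1}$ has the symmetric entries $T_{ij}/m_{ij}$. Hence
\[
\norm v^2=\sum_{i,j}m_{ij}G_{ij}^2,\qquad
\norm w^2=\sum_{i,j}\frac{T_{ij}^2\sinh^2r_{ij}}{m_{ij}} .
\]
The derivative of $\log\Sigma$ has entries $\dot\Sigma_{ij}(\log\lambda_i-\log\lambda_j)/(\lambda_i-\lambda_j)$, interpreted by continuity when $\lambda_i=\lambda_j$. Since $\ip{T\nabla V}v=\Tr[TG]$, it follows that
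\begin{equation}\label{eq:gauss}
\ip{T\nabla V}v-\dot\Phi=\sum_{i,j}T_{ij}G_{ij}\,(1-r_{ij}\coth r_{ij}).
\end{equation}
By the Cauchy--Schwarz inequality, the absolute value of \eqref{eq:gauss} is at most $\zeta\norm v\norm w$. Integration over the cycle gives the bound.

For equality, use one hot and one cold coordinate, and hold the others in an independent standard Gaussian state. Rotate $\Sigma={\rm diag}(e^{r_*},e^{-r_*})$ through a right angle, and then return to the start through diagonal matrices. During the rotation only $G_{12}=G_{21}$ is nonzero, and $T_{12}G_{12}$ does not change sign. So \eqref{eq:gauss} equals $\pm\zeta\norm v\norm w$ with a fixed sign. During the return, both \eqref{eq:gauss} and $w$ vanish. One of the two orientations therefore has $\Qqs=\zeta\lhk>0$.
\end{proof}

In the polar coordinates $(r,\theta)$ of \cite{refined}, this cycle is a semicircle of radius $r_*$ closed by its diameter. Apply Theorem~\ref{th:eff}(a) and (c) with $M=\sqrt{1+\zeta^2}$. As $T_c/T_h\to1$, the supremum of $\eta/\eta_C$ over work-producing centered Gaussian cycles tends to
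\begin{equation}\label{eq:gaussbest}
\frac{\sqrt{1+\zeta^2}-1}{\sqrt{1+\zeta^2}+1}\approx0.0229,
\end{equation}
for every $n\ge2$.

\subsection{Bistable cycles}\label{sec:bistable}

We now show that the constant in Theorem~\ref{th:main} must grow exponentially with $\kappa$. Fix $n\ge2$ and the two baths. Let $\eta^*(\kappa)$ be the supremum of $\eta$ over regular cycles with $\Wo>0$ whose states have barrier index at most $\kappa$.

\begin{theorem}\label{th:arr}
There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$,
\begin{equation}\label{eq:arr}
\frac45\,\frac{T_c}{T_h}\,e^{-\kappa}\;\le\;1-\frac{\eta^*(\kappa)}{\eta_C}\;\le\;3\kappa\,e^{-\kappa/2}.
\end{equation}
The left inequality holds for all $\kappa\ge0$.
\end{theorem}

The cycle we use splits a peak along a hot axis, moves the two halves to a cold axis, and merges them there. It is a smooth relative of the Szilard-type cycle with ideal partitions in \cite{leighton} and of the quadrant cycle in \cite{terren}. The task is to estimate the leak across a finite barrier.

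\begin{proof}
By Theorem~\ref{th:eff}(a), $1-\eta/\eta_C\ge2\tau/(M+1)$ with $M=\sqrt{3/2}\,e^\kappa$. Since $M+1\le\frac52e^\kappa$, the left inequality follows.

For the right inequality it suffices, as above, to take $n=2$ and $T={\rm diag}(T_h,T_c)$. Let $g$ be the standard Gaussian density and put
\[
\rho_a(x)=\tfrac12\big[g(x-a)+g(x+a)\big]=g(x)\,e^{-|a|^2/2}\cosh(a\cdot x).
\]
Fix $R>1$. Move $a$ from $0$ to $(R,0)$ along the first axis, then to $(0,R)$ along a quarter circle, and then back to $0$ along the second axis. This gives a regular cycle, and direct differentiation shows that
\begin{equation}\label{eq:mixvel}
\partial_t\rho_a+\nabla\cdot\big(\rho_a\tanh(a\cdot x)\,\dot a\big)=0 .
\end{equation}

\emph{The index.} With $q=1+2s$, the Hessian of $-\log\rho_a^s$ is $I/q-aa'\sech^2(a\cdot x/q)/q^2$. Hence $k(s)=(|a|^2/q^2-1/q)_+$, and the largest index on the cycle is
\begin{equation}\label{eq:kR}
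\kappa=\tfrac12(R^2-1)-\log R .
\end{equation}
Every $\kappa>0$ arises from some $R>1$. For comparison, the barrier in $V$ has height $R^2/2+O(1)$.

\emph{The straight legs.} Here $\rho_a$ is a product density, so $T\nabla V$ is a gradient and $w=0$. The velocity in \eqref{eq:mixvel} is a gradient directed along the axis in use. Thus $\ip{T\nabla V}v$ equals $T_h\,d\mathcal S/dt$ on the first leg and $T_c\,d\mathcal S/dt$ on the last. Together these legs contribute nothing to $\lhk$, and contribute $\Delta T\,\mathcal S_R$ to $\Qqs$, where $\mathcal S_R=\mathcal S(\rho_{(R,0)})-\mathcal S(g)$. This is the mutual information between the position and the choice of peak, so $\mathcal S_R\to\log2$ as $R\to\infty$.

\emph{The arc.} Write $a=R\nu$, with $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$. Put
\[
\xi=x\cdot\nu,\qquad z=x\cdot\nu^\perp,\qquad b=R\tanh(R\xi)\,\nu^\perp,\qquad m=-\nu^\perp\cdot T\nu=\Delta T\sin\theta\cos\theta .
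\]
Let $\hat b$ be the solenoidal part of $b$. By \eqref{eq:mixvel}, $v=\dot\theta(b-\hat b)$, and so $\norm v\le R\dot\theta$. Also
\[
T\nabla V=Tx-(\nu\cdot T\nu)R\tanh(R\xi)\,\nu+m\,b .
\]
The first two terms are gradients, so $w=m\hat b$. The quantities $\norm{\hat b}$ and $\mu=R^2\int\sech^2(R\xi)\rho_a\,dx$ do not depend on $\theta$. Integration by parts gives $\ip{T\nabla V}b=\int\nabla\cdot(Tb)\rho_a\,dx=-m\mu$. Therefore $\ip{T\nabla V}v=-\dot\theta\,m(\mu+\norm{\hat b}^2)$. Since $\int_0^{\pi/2}m\,d\theta=\Delta T/2$, the whole cycle has
\begin{equation}\label{eq:bist}
\Qqs=\Delta T\Big(\mathcal S_R-\tfrac12\mu-\tfrac12\norm{\hat b}^2\Big),\qquad
\lhk\le\tfrac12\Delta T\,R\,\norm{\hat b}.
\end{equation}

\emph{The leak.} The norm $\norm{\hat b}$ is the distance from $b$ to the gradients. Under $\rho_a$, the coordinate $z$ is standard normal and independent of $\xi$. Hence
\[
\norm{\hat b}^2\le\big\lVert b-\nabla\big(Rz\tanh(R\xi)\big)\big\rVert^2=R^4\int\sech^4(R\xi)\,\rho_a\,dx .
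\]
The density of $\xi$ is at most $(2\pi)^{-1/2}e^{-R^2/2}\cosh(R\xi)$. Using $\int_{\mathbb R}\sech=\pi$ and $\int_{\mathbb R}\sech^3=\pi/2$, we get
\[
\mu\le2R\,e^{-R^2/2},\qquad\norm{\hat b}^2\le R^3e^{-R^2/2}.
\]
So $\Qqs/\Delta T\to\log2$, and for large $R$ Theorem~\ref{th:main} shows that $\lhk>0$. By \eqref{eq:bist} and \eqref{eq:kR},
\[
\frac{\Qqs}{\lhk}\ge\big(2\log2-o(1)\big)R^{-5/2}e^{R^2/4}=\big(e^{1/4}\log2-o(1)\big)\frac{e^{\kappa/2}}{\kappa},
\]
where the error terms do not depend on the temperatures. Apply Theorem~\ref{th:eff}(c) with $M^2=1+\Qqs^2/\lhk^2$. It gives $1-\eta^*/\eta_C\le2/(M+1)\le2\lhk/\Qqs$. Since $e^{1/4}\log2>2/3$, the right inequality in \eqref{eq:arr} holds for large $\kappa$.
\end{proof}

\section{Concluding remarks}

For the regular overdamped cycles considered here, the shape of the state limits how much work can be drawn per unit of housekeeping loss. Log-concave states obey \eqref{eq:eight} and \eqref{eq:lc} whatever the dimension, stiffness or period. At fixed temperatures, coming within a small fraction $\epsilon$ of the Carnot efficiency requires a barrier index of order $\log(1/\epsilon)$, and an index of that order suffices. These limits belong to actuation by a potential. A non-conservative force can cancel $w$ in any state.

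Several questions remain open. The best constant in $|\Qqs|\le C\lhk$ for log-concave cycles lies between $\zeta\approx0.31$ and $1/\sqrt2$, and we have not determined it. The two exponents in \eqref{eq:arr} differ by a factor of two. We do not know whether log-concave engines keep a uniform gap to the Carnot efficiency as $T_c/T_h\to0$. Finally, for convex potentials without an assumption on the states, we have proved a bound only in the limit of Proposition~\ref{pr:convex}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}(i)]
Let $L=\Delta-\nabla V\cdot\nabla$. All constants below are uniform in $p$. Uniqueness follows from $\int\phi L\phi\,\rho\,dx=-\norm{\nabla\phi}^2$.

Suppose that $|f|\le N\Lambda$, where $\Lambda=(1+|x|^2)^j$ and $j\ge1$. By \eqref{eq:confine}, $L\Lambda\le-\alpha\Lambda+c\,1_{\mathcal B}$ for some constant $c$ and ball $\mathcal B$. By \cite{bakry}, such a Lyapunov function implies a Poincar\'e inequality for $\rho$ with constant $(1+c\,C_{\mathcal B})/\alpha$, where $C_{\mathcal B}$ is the Poincar\'e constant of $\rho$ restricted to $\mathcal B$. The latter is bounded because $V$ is bounded on $\mathcal B$. The Lax--Milgram theorem now gives, for each $p$, a mean-zero weak solution $\phi\in H^1(\rho)$ with norm at most $CN$. By interior elliptic estimates \cite{gilbarg}, $\phi$ is smooth in $x$ and $|\phi|\le C_1N$ on $\mathcal B$. We may assume $C_1\ge1/\alpha$.

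The functions $\chi_\pm=\pm\phi-C_1N\Lambda$ are nonpositive on $\mathcal B$ and satisfy $L\chi_\pm\ge0$ outside it. Testing with their positive parts, which lie in $H^1(\rho)$, shows that those parts have zero gradient and hence vanish. So $|\phi|\le C_1N\Lambda$. We now normalize by $\phi(p,0)=0$, which at most doubles this bound.

Next apply interior Schauder estimates on the ball with center $x$ and radius $(1+|x|)^{-l}$. For $l$ large, the rescaled coefficients of $L$ are bounded to any prescribed order. Thus each $x$-derivative of $\phi$ has a polynomial bound, linear in finitely many polynomially weighted supremum norms of $f$ and its $x$-derivatives.

Finally, for two parameter values $p$ and $\bar p$,
\[
L_p(\phi_{\bar p}-\phi_p)=f_{\bar p}-f_p+(\nabla V_{\bar p}-\nabla V_p)\cdot\nabla\phi_{\bar p}.
\]
The estimates above, applied to this equation, show that $\phi$ is Lipschitz in $p$ in polynomially weighted norms of every order. Applied again, they show that the difference quotients converge in such norms to the normalized solution of $L\,\partial_p\phi=\partial_pf+\partial_p\nabla V\cdot\nabla\phi$. Induction on the number of $p$-derivatives shows that $\phi$ is tempered.
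\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}(ii)]
For $s>0$, let $\mathbb E$ denote expectation in $y$ under the density proportional to $\rho(y)e^{-|x-y|^2/4s}$. For even $j\ge0$, integration by parts gives
\begin{equation}\label{eq:post}
\mathbb E\Big[|y|^j\,y\cdot\Big(\nabla V(y)+\frac{y-x}{2s}\Big)\Big]=(n+j)\,\mathbb E|y|^j .
\end{equation}
By \eqref{eq:confine} and H\"older's inequality, $N=(\mathbb E|y|^{j+2})^{1/(j+2)}$ satisfies $N^2\le|x|N+2s(n+j+\beta)$. So all moments of $y$ are polynomially bounded in $x$, uniformly for $s\le s_1$.

The density $\rho$ and its $t$-derivatives are Schwartz functions, so $\rho^s$ is smooth up to $s=0$. Each of its derivatives in $(t,s,x)$ has the form $e^{s\Delta}(f\rho)=\rho^s\,\mathbb Ef$ with $f$ tempered. The derivatives of $V^s=-\log\rho^s$ are polynomials in such expectations. Hence $V^s$ is tempered.

Let $\bar y=\mathbb Ey$, so that $\nabla V^s=(x-\bar y)/2s$. Equation \eqref{eq:post} with $j=0$, together with \eqref{eq:confine} and $\mathbb E|y|^2\ge|\bar y|^2$, gives $\bar y\cdot\nabla V^s\ge\alpha|\bar y|^2-\beta-n$. Therefore
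\[
x\cdot\nabla V^s\ge\alpha|\bar y|^2+\frac{|x-\bar y|^2}{2s}-\beta-n\ge\frac{\alpha|x|^2}{1+2\alpha s_1}-\beta-n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:convex}]
The Gibbs states $\rho_0=e^{-V_0}\propto e^{-U(p,\cdot)}$ form a regular cycle of log-concave states. Define $v,w,\phi,\psi$ for this cycle by \eqref{eq:vw}, with $p$ in place of $t$ and $P$ in place of $T$. Let $q_{\rm qs},q_{\rm diss},q_{\rm hk}$ be the corresponding integrals \eqref{eq:Q}. Theorem~\ref{th:main} gives $q_{\rm qs}^2\le\frac12q_{\rm diss}q_{\rm hk}$.

Let $h=\psi-\phi$, normalized to have zero mean under $\rho_0$, and set $\tilde\rho=\rho_0(1+\epsilon h)$ at $p=\epsilon t$. This function has unit mass, though it may change sign. Its current is
\begin{equation}\label{eq:Jt}
\tilde J=-\tilde\rho\nabla U-T\nabla\tilde\rho=\epsilon\rho_0(v+w)-\epsilon^2P\nabla(\rho_0h).
\end{equation}
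Hence $\partial_t\tilde\rho+\nabla\cdot\tilde J=\epsilon^2\rho_0r$, where $r(p,x)$ is tempered, has zero mean, and does not depend on $\epsilon$.

By uniform convexity, two solutions of \eqref{eq:langevin} driven by the same noise approach each other at rate $\alpha$. It\^o's formula bounds their moments by polynomials in the initial points, uniformly in time and in $\epsilon\le1$. Thus there is a unique periodic law $\rho$, and its moments are uniformly bounded. Moreover, for tempered $f$, the function $F(t_0,x)=\mathbb E[f(\epsilon t,X_t)\mid X_{t_0}=x]$ satisfies
\[
|F(t_0,x)-F(t_0,0)|\le Ce^{-\alpha(t-t_0)}(1+|x|)^N .
\]
Test the backward Kolmogorov equation for $F$ against $\tilde\rho$, and let the initial time tend to $-\infty$. Since $\tilde\rho-\rho$ and $\rho_0r$ have zero mass, the last bound gives
\begin{equation}\label{eq:duhamel}
\int f\,(\tilde\rho-\rho)\,dx=\epsilon^2\int_{-\infty}^t\!\int F\,\rho_0\,r\,dx\,dt_0=O(\epsilon^2),
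\end{equation}
uniformly in $t$.

The work and the hot heat are
\[
\Wo=-\oint\!\!\int\rho\,\partial_pU\,dx\,dp,\qquad
\mathcal Q_h=\frac1\epsilon\oint\!\!\int\big(T_h\Tr[P\nabla^2U]-|P\nabla U|^2\big)\rho\,dx\,dp .
\]
By \eqref{eq:duhamel}, replacing $\rho$ by $\tilde\rho$ changes them by $O(\epsilon^2)$ and $O(\epsilon)$, respectively. In the first integral, $U-V_0$ is a periodic function of $p$ alone, and $\partial_pV_0=\delta v$. In the second, integration by parts turns the inner integral into $\int P\nabla U\cdot\tilde J\,dx$, to which \eqref{eq:Jt} applies. We obtain
\[
\Wo=\epsilon\oint\ip{\nabla h}v\,dp+O(\epsilon^2)=\epsilon(q_{\rm qs}-q_{\rm diss})+O(\epsilon^2),\qquad
\mathcal Q_h=q_{\rm qs}+q_{\rm hk}+O(\epsilon).
\]
Thus $\Wo/\eta_C\to\omega=q_{\rm qs}-q_{\rm diss}$. If $\omega>0$, then $\eta/\eta_C\to\omega/(\omega+q_{\rm diss}+q_{\rm hk})$. As in \eqref{eq:WD}, $\omega\le\frac12(M-1)(q_{\rm diss}+q_{\rm hk})$ with $M=\sqrt{3/2}$. The limit is therefore at most $(M-1)/(M+1)=5-2\sqrt6$.
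\end{proof}

\end{document}
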